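# The Delay Cost of Finite Batteries in Long Energy Harvesting Relay Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely any routing-scheduling policy can approach unlimited-energy performance on a long line of energy harvesting relays. Each relay has a battery of size $B$ and spends one energy unit per packet. Harvests are bounded, integer valued, and i.i.d. over relays and slots, and the traffic rate $a$ lies strictly between the smallest and the mean harvest. In the limit of a long line, every policy, even a clairvoyant one, keeps on average at least
$$\rho=(1+o(1))\,\frac{\kappa}{2\theta}\,e^{-\beta}\log\beta,\qquad \beta=\theta(B-a)\to\infty,$$
packets waiting per relay. Here $\theta$ is the Cramér exponent of the harvest and $\kappa$ is explicit. Greedy forwarding attains $\rho$ if the input has finite mean burstiness and one slot's harvest can be spent in one slot, as with Bernoulli harvests. The factor $\log\beta$ does not appear for a single relay. The estimate is uniform as the slack $\xi$ between mean harvest and traffic rate vanishes. For harvests of variance $\sigma^2$ and mean below the link rate, we also show that sustaining slack $\xi$ on lines of every length, with fixed relay buffers of at least twice the link rate, takes batteries of size $(1+o(1))\frac{\sigma^2}{2\xi}\log\frac1\xi$.

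**Index Terms.** Energy harvesting, multi-hop networks, scheduling, delay, last passage percolation.

## I. Introduction

A node powered by Energy Harvesting (EH) uses its battery to ride out periods of poor supply. A finite battery occasionally runs dry, and packets must then wait. In a multi-hop network these outages interact. The packets held by one relay are later released in a burst, and the burst drains the batteries downstream.

Guarantees for EH networks have mostly been derived for a fixed topology. The policies of [2] and [3] approach the optimal utility as storage grows, with batteries and queues of size $O(1/\epsilon)$ for a gap of $\epsilon$ in [3]. For a single node, [4] obtains tradeoffs among utility, battery discharge and data loss. A product-form distribution for a different, Markovian, tandem model is given in [5]. Our starting point is the work of Calvo-Fullana, Antón-Haro, Matamoros and Ribeiro [1]. They propose backpressure policies for nodes that spend one energy unit per packet, size each battery from a multiplier threshold and the node degree, and report from simulations a small backlog gap with respect to policies with unlimited energy.

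In this paper, we ask how small the gap to unlimited energy can be made by any policy. We consider a line of relays with the node dynamics of [1], introduced in Section II. Section III shows that the gap per hop is governed by the growth rate $\rho$ of a last passage problem in which each relay used costs one battery. Such representations are classical for tandem queues [6] and traffic shapers [7].

Section IV contains the main result, the asymptotic value of $\rho$ including its constant. To our knowledge, even its order was not previously known. A single relay fed with evenly spaced packets holds $\Theta(e^{-\beta}/\theta)$ waiting packets. We find that a relay in a long line must hold $\Theta(\log\beta)$ times as many. The closest phenomenon we know of is the $\log\log M$ term in the speed of the mean-field $M$-particle front of Brunet and Derrida [8], [9], which guided our analysis. That model is exactly solvable, and its formulas do not apply here. We use first and second moments of paths confined between barriers, a method from the study of branching processes [10].

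Section V turns the result into battery requirements near capacity, both for a mean backlog target and for hard queue bounds. Section VI concludes.

## II. System Model

Consider relays $1,\dots,N$ between a source and a sink. In slot $t\ge1$ the source hands $r_0[t]\in\{0,\dots,\bar r\}$ packets to relay 1. Relay $i$ forwards an integer number $r_i[t]$ of packets, subject to
$$0\le r_i[t]\le\min\{\bar r,\;q_i[t],\;b_i[t]\}.\tag{1}$$
Its queue and battery evolve as
$$q_i[t+1]=q_i[t]+r_{i-1}[t]-r_i[t],\qquad b_i[t+1]=\min\{B,\;b_i[t]-r_i[t]+e_i[t]\}.\tag{2}$$
The link rate $\bar r$ and the battery size $B$ are positive integers. Queues start empty and batteries start full. The model of [1] has $\bar r=1$.

A *schedule* is any sequence satisfying (1) and (2). Both the schedule and the input may depend on all harvests, including future ones. The *greedy* policy takes the largest value allowed by (1). We measure the number of waiting packets,
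$$D[t]=\sum_{i=1}^N\bigl(q_i[t]-r_i[t]\bigr).$$
With unlimited energy the greedy policy has $D[t]=0$, so $D[t]$ is the gap of interest.

The harvests $e_i[t]$ are i.i.d. copies of a bounded, nonconstant, nonnegative integer variable $E$, with mean $p$, variance $\sigma^2$, and extreme values $e_{\min}$ and $e_{\max}$. For a traffic rate $a\in(e_{\min},p)$, define $\theta>0$ and $\beta$ by
$$\mathbb E\,e^{\theta(a-E)}=1,\qquad\beta=\theta(B-a).$$
Let $\tilde E$ have the law of $E$ reweighted by $e^{\theta(a-E)}$, and let $\tilde p$ be its mean. Let $\chi$ be the first strictly positive value of a random walk whose steps are distributed as $E-\tilde E$, the two terms being independent. We set
$$\kappa=\frac{p-\tilde p}{a-\tilde p}\cdot\frac{\mathbb E[1-e^{-\theta\chi}]}{\theta\,\mathbb E\chi}.\tag{3}$$
For Bernoulli harvests, $\chi=1$. As the slack $\xi=p-a$ tends to zero, Taylor expansion gives $\theta\sim2\xi/\sigma^2$ and $p-\tilde p\sim2\xi$, so $\kappa\to2$.

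**Remark 1.** Our lower bounds also cover a line that lies inside a larger network, carries other flows, or allows backward transmissions. Keep only the packets that traverse the line, and only the first forward crossing of each link by each of them. The result is a schedule in the above sense, with the same traversal times.

## III. Optimal Scheduling as a Path Problem

We first remove the unit transit time of each hop. Put $R_i(t)=\sum_{u\le t+i}r_i[u]$ and rename $e_i[t+i]$ as $e_i[t]$. Then $R_i(t)=0$ for $t\le0$. Unrolling (2) shows that (1) holds exactly when $R_i$ has increments in $[0,\bar r]$ and
$$R_i(t)\le R_{i-1}(t),\qquad R_i(t)\le R_i(s)+B+\sum_{s<u<t}e_i[u]\quad(0\le s<t).\tag{4}$$
Since $q_i[t+i]-r_i[t+i]=R_{i-1}(t)-R_i(t)$, we also have
$$\sum_{t\le T}D[t]\le\sum_{t\le T}\bigl(R_0(t)-R_N(t)\bigr)\le\sum_{t\le T+N}D[t].\tag{5}$$

Let $X_i[u]=\theta(a-e_i[u])$. A *segment* of relay $i$ is a pair of times $s<t$, and its *gain* is
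$$g_i(s,t)=\sum_{s<u<t}X_i[u]-\beta .$$
A *path* consists of relays $i_1<\dots<i_k$ and times $t_0<\dots<t_k$, where $k=0$ is allowed. Its partial weights are $x_j=\sum_{l\le j}g_{i_l}(t_{l-1},t_l)$, and its *weight* is $x_k$. Let $G_N(s,t)$ be the largest weight of a path from time $s$ to time $t$ among relays $1,\dots,N$. Define
$$W_N=\sup_{t\ge0}G_N(0,t),\qquad \rho=\rho(a,B)=\sup_N\frac{\mathbb EW_N}{\theta N}.$$

The expected sum of $e^{\text{weight}/2}$ over all paths from time 0 equals $\bigl(1+\sum_t\mathbb Ee^{g_1(0,t)/2}\bigr)^N$, and the inner series converges. Hence $W_N$ is attained and $\rho<\infty$. Concatenating optimal paths shows that $\mathbb EW_N$ is superadditive, so the supremum over $N$ is a limit. Finally, $W_N/\theta$ is a supremum of affine functions of $a$. Thus $\rho$ is convex, hence continuous, in $a$. It is also nonincreasing in $B$.

**Lemma 2 (Path Formula).** *Every schedule satisfies*
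$$R_0(t)-R_N(t)\ge\max_{0\le s\le t}\bigl\{R_0(t)-R_0(s)-a(t-s)+G_N(s,t)/\theta\bigr\}.\tag{6}$$
*If $e_{\max}\le\min\{\bar r,B\}$, the greedy policy achieves equality.*

*Proof.* By (4), $R_i(t)$ is at most
$$\hat R_i(t)=\min\Bigl\{R_{i-1}(t),\ \min_{0\le s<t}\Bigl[R_{i-1}(s)+B+\sum_{s<u<t}e_i[u]\Bigr]\Bigr\}.$$
We have $B+\sum_{s<u<t}e_i[u]=a(t-s)-g_i(s,t)/\theta$, so iterating over $i$ gives (6).

If $e_{\max}\le\bar r$, then $\hat R_i$ has increments in $[0,\bar r]$. If $e_{\max}\le B$, it also satisfies (4), because merging two adjacent intervals adds one harvest and saves one $B$. So $\hat R_i$ is feasible. By induction on $t$, the greedy sequence dominates every feasible sequence with the same input, and therefore equals $\hat R_i$. ∎

This gives $\rho$ its operational meaning.

**Proposition 3 (Optimal Backlog).** *Fix $B$ and $a\in(e_{\min},p)$.*

*(a) Almost surely, every schedule with $\liminf_tR_0(t)/t\ge a$ satisfies*
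$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}D[t]\ge N\rho-o(N),$$
*where the term $o(N)$ is deterministic and independent of the input and the schedule.*

*(b) Let $e_{\max}\le\min\{\bar r,B\}$. Suppose the input has finite mean burstiness, meaning that for every $a'>a$,*
$$\sup_t\mathbb E\max_{0\le s\le t}\bigl[R_0(t)-R_0(s)-a'(t-s)\bigr]<\infty.$$
*Then the greedy policy satisfies $\limsup_T\frac1T\sum_{t\le T}\mathbb ED[t]\le N\rho+o(N)$.*

*Proof.* (a) Take $s=t-\ell$ in (6) and average over $t$. The input terms telescope to a quantity with nonnegative lower limit. By (5) and the ergodic theorem, the left side in (a) is at least $\sup_\ell\mathbb EG_N(0,\ell)/\theta$.

Fix $n$ and $\ell_0$, and form $M=\lfloor(N-1)/n\rfloor$ consecutive blocks of $n$ relays. In each block follow a best path of duration at most $\ell_0$, starting where the previous one ended. The resulting pairs of weight and duration are bounded and i.i.d. Let $\Sigma$ be the total duration and take $\ell=\lceil\mathbb E\Sigma+M^{2/3}\rceil$. If $\Sigma<\ell$, finish at time $\ell$ with a segment of relay $N$, at a cost $O(\ell-\Sigma)$. Otherwise, which has probability $O(M^{-1/3})$, use $G_N(0,\ell)\ge-O(M)$. This gives
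$$\mathbb EG_N(0,\ell)\ge M\,\mathbb E\max_{t\le\ell_0}G_n(0,t)-O(M^{2/3}).$$
Divide by $N$, let $N\to\infty$ and then $\ell_0\to\infty$, and take the supremum over $n$.

(b) Apply the equality case of (6) with $a'\in(a,p)$ in place of $a$. After reversing time and the order of the relays, the path term has expected maximum at most $N\rho(a',B)$. The expected maximum of the input term is bounded independently of $N$ and $t$. Use (5) and let $a'\downarrow a$. ∎

The burstiness condition holds, for instance, for i.i.d. and for irreducible finite-state Markov inputs of mean $a$.

## IV. Backlog Analysis

We now evaluate $\rho$. Fix $a_0\in(e_{\min},p)$ and let $a\in[a_0,p)$. The positive constants $c,C$ depend only on $a_0$ and the law of $E$. We take $\beta$ large, and every $o(\cdot)$ refers to $\beta\to\infty$ uniformly in $a$.

Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda X}$, so that $\Lambda(0)=\Lambda(1)=0$. A variable $X$ is *tilted* if its law is reweighted by $e^X$. Its mean is then $\mu=\Lambda'(1)=\theta(a-\tilde p)$. Since $\theta$ is bounded, $\Lambda''\asymp\theta^2$ on $[0,2]$, and
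$$|X|\le C\theta,\qquad \mu\asymp-\mathbb EX\asymp\theta^2,\qquad\Lambda(\lambda)\le-c\theta^2\lambda(1-\lambda)\quad(0\le\lambda\le1).$$

Divide time into *cells* $[jm,(j+1)m)$ with $m=\lceil\theta^{-2}\rceil$, so that $m\mu\asymp1$. The *span* of a segment is the difference between the cell indices of its endpoints. The typical span of an energy shortage that empties a battery is $d_0=\beta/(m\mu)\asymp\beta$.

### A. Segments

For a given relay and starting cell, let $Y_d$ be the largest gain of a segment of span $d$.

**Lemma 4 (Segment Estimates).**

*(a) For all real $x$,*
$$\mathbb P(Y_d\ge x)\le\frac{Ce^{-\beta-x}}{\sqrt{1+d}},\qquad\sum_{d\ge0}\mathbb P(Y_d\ge x)\le Ce^{-\beta-x}.$$

*(b) For $H\ge\log\beta$,*
$$\sum_{|d-d_0|>H^2\sqrt\beta}\mathbb P(Y_d\ge-2H)\le e^{-\beta-cH\log\beta}.$$

*(c) There is a constant $C_1$ such that the following holds for $H\ge1$. Among $n$ relays, the probability that some $k$-segment path from a given cell has $|x_j|\le H$ for $j<k$ and $x_k\ge y$ is at most $e^{-y}(C_1Hne^{-\beta})^k/k!$.*

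*Proof.* We have $Y_d+\beta\le S+\zeta$. Here $S$ is the sum over the interior cells, and $\zeta$ adds up the largest sums of consecutive terms in the end cells. The two are independent, and $\mathbb Ee^{2\zeta}\le C$ by Hoeffding's maximal inequality. Thus
$$\mathbb Ee^{\lambda(Y_d+\beta)}\le Ce^{dm\Lambda(\lambda)},\qquad \tfrac12\le\lambda\le\tfrac32.\tag{7}$$

After reweighting by $e^{\lambda S}$, the Berry–Esseen theorem shows that $S$ lies in any unit interval with probability at most $C/\sqrt{1+d}$. Summing over unit intervals and averaging over $\zeta$, we get
$$\mathbb P(Y_d+\beta\ge z)\le C(1+d)^{-1/2}e^{-\lambda z+dm\Lambda(\lambda)}.$$
Choose $\lambda=1\pm1/(2\sqrt{1+d})$, with the sign of $z-dm\mu$. Then $dm\Lambda(\lambda)\le(\lambda-1)dm\mu+C$. With $d^*=\max\{z,0\}/(m\mu)$, it follows that
$$\mathbb P(Y_d+\beta\ge z)\le\frac{Ce^{-z}}{\sqrt{1+d}}\exp\Bigl(-c\bigl|\sqrt{1+d}-\sqrt{1+d^*}\bigr|\Bigr).$$
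The sum of this bound over all $d$ with $|\sqrt{1+d}-\sqrt{1+d^*}|\ge u$ is at most $Ce^{-z-cu}$. This proves (a).

For (b), take $z=\beta-2H$, so that $|d^*-d_0|\le CH$. For the spans in question we may take $u=c\min\{H^2,H\beta^{1/4}\}\ge cH\log\beta$.

For (c), fix the relays and the integers $y_j=\lfloor x_j\rfloor$ for $j<k$, and put $y_k=y$. Segment $j$ has gain at least $y_j-y_{j-1}-1$. By independence of the relays and (a), the sum over all spans is at most $C^ke^{-k\beta-y}$. There are at most $(4H)^kn^k/k!$ choices of levels and relays. ∎

### B. Junctions

Lemma 4 loses a constant factor per segment. To obtain the exact constant we count each cluster of nearby paths once, through a local maximum, as in the theory of Pickands constants [11].

Let $w=m\lceil\log^2\beta\rceil$. If a path switches from relay $i$ to relay $i'$ at time $t$, its weight depends on $t$ through
$$F(t)=\sum_{0\le u<t}\bigl(X_i[u]-X_{i'}[u+1]\bigr).$$
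Call $t$ a *junction* for $(i,i')$ if it is the leftmost maximizer of $F$ on $[t-w,t+w]$. Distinct junctions for the same pair are more than $w$ apart.

Fix $k\ge2$ relays $i_1<\dots<i_k$, intervals $J_1,\dots,J_{k-1}$ of length $h$, and a level $y$. Consider vectors $\mathbf t=(t_1,\dots,t_{k-1})$ with $t_1>w$ and $t_j-t_{j-1}>2w$ for $j\ge2$, and put $t_0=0$. Let $A_{\mathbf t}$ be the event that:

- for each $1\le j<k$, the time $t_j$ is a junction for $(i_j,i_{j+1})$ and $x_j\in J_j$;
- $x_k\ge y$ for some $t_k>t_{k-1}+w$.

**Lemma 5 (Exact First Moment).** *We have*
$$\sum_{\mathbf t}\mathbb P(A_{\mathbf t})\le e^{-k\beta-y}\bigl[(\kappa+o(1))(h+C)\bigr]^{k-1}.\tag{8}$$
*If all $J_j\subset[-\beta/4,0]$, $y\ge0$, $h\ge C$ and $k\le\sqrt\beta$, then also*
$$\sum_{\mathbf t:\,t_{k-1}<\beta^2m}\mathbb P(A_{\mathbf t})\ge c\,e^{-k\beta-y}\bigl[(\kappa-o(1))(h-C)\bigr]^{k-1}.\tag{9}$$
*The $o(1)$ terms do not depend on $k$, $y$ or the intervals, and $\kappa\asymp1$.*

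*Proof.* *Change of measure.* Let $x$ be the weight of the path with $t_k=t_{k-1}+w+1$. Let $\tilde{\mathbb P}$ tilt all the variables on this path, so that its density is $e^{x+k\beta}$. By optional stopping of the exponential martingale, the conditional probability that some extension of the last segment reaches $y$ is at most $e^{x-y}$. It is at least $ce^{x-y}$ if $x\le y$. Hence
$$\mathbb P(A_{\mathbf t})\le e^{-k\beta-y}\,\tilde{\mathbb P}(t_j\text{ is a junction and }x_j\in J_j\text{ for }1\le j<k).$$
The reverse inequality holds with a factor $c$ if we add the condition $x\le y$.

*Probability of a junction.* The variables that decide different junctions are disjoint, and their law under $\tilde{\mathbb P}$ does not depend on $\mathbf t$. Seen from $t_j$ to the right and to the left, $F$ performs two independent $w$-step walks with steps $X-\tilde X$, where $\tilde X$ is tilted. For such a walk $S$, let $\tau$ and $\tau'$ be the first $n\ge1$ with $S_n>0$ and $S_n\ge0$, respectively. The probability of a junction is $\mathbb P(\tau>w)\mathbb P(\tau'>w)$.

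Reweighting each step of $S$ by its exponential gives the law $\mathbb P^*$ of the negated walk. This walk has drift $\nu=\theta(p-\tilde p)\asymp\theta^2$, and under $\mathbb P^*$ the variable $S_\tau$ is distributed as $\theta\chi$. By ladder duality [12, Ch. XII], $1/\mathbb E^*\tau=\mathbb P^*(S_n>0\text{ for all }n\ge1)$. Together with Wald's identity, this yields
$$\mathbb P(\tau=\infty)=\mathbb E[1-e^{-\theta\chi}]\asymp\theta,\qquad\mathbb P(\tau'=\infty)=\frac1{\mathbb E^*\tau}=\frac{\nu}{\theta\,\mathbb E\chi}\asymp\theta.$$
The product is $\kappa\mu$, so $\kappa\asymp1$. Both $\mathbb E[\tau;\tau<\infty]$ and $\mathbb E[\tau';\tau'<\infty]$ are at most $\mathbb E^*\tau\le C/\theta$. Replacing $\infty$ by $w$ therefore changes each factor by at most $C/(\theta w)=o(\theta)$. A junction thus has probability $(\kappa+o(1))\mu$.

Let $V$ be the sum of the $w$ tilted variables on one side of $t_j$. Stopping the centered sum at $\min\{w,\tau\}$ gives
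$$\mathbb E[(V-w\mu)^2;\tau>w]\le C\theta^2\,\mathbb E\min\{w,\tau\}\le C\theta\log^2\beta,$$
and likewise for $\tau'$. By Chebyshev's inequality, the junction probability remains $(\kappa+o(1))\mu$ if we also require $|V|\le\beta/8$ on both sides.

*Summation over $\mathbf t$.* Condition on all variables that decide the junctions. Then $x_j-x_{j-1}+\beta$ is the sum of at most two of the quantities $V$ and an independent tilted walk $\tilde S_{n_j}$. As $\mathbf t$ varies, $(n_1,\dots,n_{k-1})$ ranges over all vectors of nonnegative integers. For $z\ge0$,
$$z/\mu\le\sum_{n\ge0}\mathbb P(\tilde S_n<z)\le(z+C)/\mu.$$
Indeed, by Wald's identity the mean time to reach $z$ lies in $[z/\mu,(z+C)/\mu]$. The mean time spent below $z$ afterwards is at most $\sum_ne^{n\Lambda(1/2)}\le C/\mu$.

So the walk spends mean time at most $(h+C)/\mu$ in any interval of length $h$, and at least $(h-C)/\mu$ if the interval lies in $[0,\infty)$. Summing over $n_{k-1},\dots,n_1$ in turn proves (8).

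For (9), impose $|V|\le\beta/8$ throughout. Then $x<0\le y$, and every target interval for $\tilde S_{n_j}$ lies in $[\beta/2,3\beta/2]$. Discarding the terms $n_j>\beta^{3/2}m/2$ loses at most $e^\beta\sum_{n>\beta^{3/2}m/2}e^{n\Lambda(1/2)}\le C/\mu$ in each sum. The remaining terms have $t_{k-1}<\beta^2m$. ∎

### C. Lower Bound

By Lemma 5, paths confined to a corridor of width $h$ gain a factor $\kappa h$ per segment in expectation. We now show that such paths exist with high probability for widths up to nearly $\frac12\log\beta$.

**Proposition 6 (Lower Bound).** *$\theta\rho\ge(1-o(1))\frac\kappa2e^{-\beta}\log\beta$.*

*Proof.* Fix $\epsilon\in(0,1/4)$ and set
$$L=\tfrac12\log\beta,\qquad J=[-(1-\epsilon)L,-\epsilon L],\qquad h=(1-2\epsilon)L,$$
$$k=\lceil\sqrt{\log\beta}\,\rceil,\qquad y=(1-\epsilon)k,\qquad n=\lceil ke^\beta/(\kappa h)\rceil=o(e^\beta).$$
We show that $W_n\ge y$ with probability $1-o(1)$.

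*Regular relays.* Call a segment *high* if it starts in the first $\beta^2$ cells and has gain at least $-L$. By Lemma 4(a), a relay has a high segment with probability at most $\beta^3e^{-\beta}$. Call a relay *regular* if its high segments all have span in $d_0\pm\sqrt\beta\log^2\beta$, and any two of them start within $w$ slots of each other and end within $w$ slots of each other. We claim that
$$\mathbb P(\text{a relay is not regular})\le e^{-\beta-c\log^2\beta}.\tag{10}$$

Lemma 4(b) with $H=\log\beta$ handles the spans. If two starting times differ by more than $w$, they lie in cells $I<I'$ whose indices differ by at least $\log^2\beta$. Let $s^*$ be the first slot of $I'$, let $z=\beta-L$, and put
$$V=\max_{s\in I}\sum_{s<u\le s^*}X[u],\qquad V'=\sup_{s\in I',\,t>s}\ \sum_{s<u<t}X[u].$$
The variable $V'$ is independent of the slots up to $s^*$, and $\mathbb P(V'\ge x)\le Ce^{-x}$ for all $x$. The later segment forces $V'\ge z$.

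If the earlier segment uses no slot after $s^*$, independence bounds the probability by $Ce^{-2z}$. Otherwise $V+V'\ge z$, and hence $V'\ge z-V/2$. By the decomposition used for (7), this has probability at most $Ce^{-z}\mathbb Ee^{V/2}\le Ce^{-z-c\log^2\beta}$. We sum over the $O(\beta^4)$ pairs of cells. When the spans are as required, end times lie in the first $2\beta^2$ cells, and the same argument applies to them with time reversed. This proves (10).

*First moment.* Call an increasing $k$-tuple from $\{1,\dots,n\}$ *good* if its relays are regular and some path through them from time 0 has $x_1,\dots,x_{k-1}\in J$ and $x_k\ge y$. By induction along the path, all its segments are high. Let $Z$ be the number of good tuples.

For a fixed tuple, let $\Xi$ count the events $A_{\mathbf t}$ in (9) that occur, with all $J_j=J$. If $\Xi>0$, every relay of the tuple has a high segment. Since junctions are more than $w$ apart, $\Xi\le\beta^{2k}$ always, and $\Xi\le1$ when the relays are regular. Therefore
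$$\mathbb P(\text{good})\ge\mathbb E\Xi-\beta^{2k}k(\beta^3e^{-\beta})^{k-1}e^{-\beta-c\log^2\beta}\ge e^{-k\beta-y-o(k)}(\kappa h)^k.$$
Here we used (9), $\log h=o(k)$ and $k=o(\log\beta)$. Multiplying by $\binom nk$ gives
$$\mathbb EZ\ge\frac{k^k}{k!}e^{-y-o(k)}=e^{\epsilon k-o(k)}\to\infty.$$

*Second moment.* Condition on the harvests of the relays of a good tuple. We bound the expected number of other good tuples that share a relay with it. For such a tuple and its path, record:

- which relays are shared, and their positions in the tuple;
- the start and end cells of the segments on shared relays;
- the integers $y_j=\lfloor x_j\rfloor$ for $1\le j<k$.

By regularity, each recorded cell has $O(\log^2\beta)$ possible values. Hence there are $(\log\beta)^{O(k)}=\beta^{o(1)}$ records. Fix one, and put $y_0=0$ and $y_k=y$.

Consider a maximal run $j+1,\dots,j'$ of unshared segments. Its starting cell is determined by the record. Each segment $l$ of the run has $O(\sqrt\beta\log^2\beta)$ possible spans. For a given start cell and span, Lemma 4(a) bounds the expected number of relays that can supply this segment by $C\beta^{-1/2}e^{y_{l-1}-y_l}$. These bounds multiply, because the unshared relays are distinct and independent of the conditioning. The run thus contributes at most
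$$(C\log^2\beta)^{j'-j}\,e^{y_j-y_{j'}}.$$

If $j'<k$, the record also fixes the final cell of the run. This forces the last span and saves a factor $\beta^{-1/2}=e^{-L}$, while $y_j-y_{j'}\le(1-\epsilon)L+1$. If $j'=k$, then $j\ge1$ because some relay is shared, and so $y_j-y_k\le-\epsilon L$. In both cases the run contributes at most $(C\log^2\beta)^{j'-j}e^{-\epsilon L}$.

There is at least one run, so the conditional expectation is at most $\beta^{-\epsilon/2+o(1)}$. Disjoint tuples are independent. Hence $\mathbb EZ^2\le(\mathbb EZ)^2+(1+o(1))\mathbb EZ$, and $\mathbb P(Z>0)\to1$. As $W_n\ge0$, we conclude that
$$\theta\rho\ge\frac{\mathbb EW_n}{n}\ge(1-o(1))(1-\epsilon)(1-2\epsilon)\kappa Le^{-\beta}.$$
Finally let $\epsilon\downarrow0$. ∎

### D. Upper Bound

Wider corridors do not help. Paths that matter visit only $\beta^{1/2+o(1)}$ cells, and from so few cells a corridor much wider than $\frac12\log\beta$ is unlikely to be crossed.

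**Proposition 7 (Upper Bound).** *$\theta\rho\le(1+o(1))\frac\kappa2e^{-\beta}\log\beta$.*

*Proof.* Fix $\epsilon\in(0,1)$ and $\Gamma\ge1$, and consider a block of $n=\lfloor\Gamma e^\beta\rfloor$ relays. Group the cells into *frames* of $\lceil\sqrt\beta\,\rceil$ cells. Let $U_l$ be the largest weight of a path in the block from frame 0 to frame $l$, and let $U=\max_lU_l$.

Cut a path through $M$ blocks at the block boundaries and sum over the frames of the cutting times. This gives $\mathbb Ee^{\lambda W_{Mn}}\le(\mathbb E\sum_le^{\lambda U_l})^M$ for $\lambda>0$. By Jensen's inequality and $M\to\infty$,
$$\theta\rho\,n\le\frac1\lambda\log\mathbb E\sum_le^{\lambda U_l}.\tag{11}$$
We take $\lambda=(\log\beta)^{-1/2}$ and put $H_0=\lceil(\log\beta)^{5/4}\rceil$.

*Localization.* For an integer $H\ge H_0$, let $\mathcal R_H$ consist of the first $\beta^2H^4$ cells. Let $\Omega_H$ be the event that, within the block:

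1. every segment starting in $\mathcal R_H$ with gain at least $-2H$ has span in $d_0\pm H^2\sqrt\beta$;
2. every path contained in $\mathcal R_H$ has weight at most $H/2$;
3. no path from frame 0 with $H^2$ segments has all $|x_j|\le H$.

We claim that $\mathbb P(\Omega_H^c)\le e^{-c_\Gamma H}$ for some $c_\Gamma>0$. For properties 1 and 3 this follows from Lemma 4(b), Lemma 4(c) and union bounds.

For property 2, split the block into $M'=O(\Gamma)$ consecutive groups of at most $e^\beta/(2C_1)$ relays. A violating path has a subpath inside one group with weight above $y=H/(2M')$. Choose one with the fewest segments. Its proper prefixes and suffixes have weight at most $y$, so its intermediate partial weights lie in $(0,y]$. Summing Lemma 4(c) over $k$, groups and starting cells bounds the probability by $CM'\beta^2H^4e^{-y/2}$. Since $H_0/\log\beta\to\infty$, the claim follows.

Let $H^*$ be the least $H\ge H_0$ such that $\Omega_{H'}$ holds for all $H'\ge H$. It is almost surely finite, and $\mathbb P(H^*=H)\le e^{-c_\Gamma(H-1)}$ for $H>H_0$.

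Take any path from frame 0 and let $H=\max\{H^*,\lceil-\min_jx_j\rceil\}$. We follow the path inductively. While it stays in $\mathcal R_H$, property 2 gives $|x_j|\le H$, and property 3 gives $j<H^2$. The next gain is then at least $-2H$, so property 1 controls the next span and keeps the path in $\mathcal R_H$. Hence all its times lie in the deterministic set
$$\mathcal S_H=\bigcup_{0\le j<H^2}\{\text{cells with index within }2H^4\sqrt\beta\text{ of }jd_0\},$$
which meets at most $CH^6$ frames. If $H=H^*$, the weight is at most $H^*/2$. If $H>H^*$, property 2 applied after the lowest point shows that the weight is at most $1-H/2$. Therefore $U\le H^*/2$ and
$$\sum_le^{\lambda U_l}\le C(H^*)^6e^{\lambda U}+C\sum_{H\ge1}H^6e^{-\lambda H/2}\le C(H^*)^6e^{\lambda U}+C\lambda^{-7}.\tag{12}$$

*Crossing the corridor.* Put $h=(\frac12+\epsilon)\log\beta$ and $v=(1+\epsilon)\kappa he^{-\beta}$. We claim that
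$$\mathbb P(H^*=H_0,\ U>vn+h)\le\beta^{-\epsilon+o(1)}.\tag{13}$$
On this event, take a path from frame 0 of weight $U$ for which $\sum_jt_j$ is smallest. Its weight is positive, so its value of $H$ is $H_0$. It therefore lies in $\mathcal S_{H_0}$, and its spans exceed $d_0/2$. Each interior time can be moved by $w$ slots in either direction, so by optimality each is a junction.

Define the *surplus* of a subpath as its weight minus $v$ times the difference between its last and first relay indices. The whole path has surplus above $h$. Choose a subpath with surplus above $h$ and the fewest segments, and relabel its relays as $i_1,\dots,i_k$. Minimality, applied to prefixes and suffixes, gives for its partial weights
$$0<x_j-v(i_j-i_1)\le h\quad(1\le j<k),\qquad x_k>h+v(i_k-i_1).\tag{14}$$

For fixed relays and a fixed starting cell, such a subpath exists with probability at most
$$Ce^{-\beta-h}\,v^{k-1}e^{-v(i_k-i_1)}.\tag{15}$$
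For $k=1$ this is Lemma 4(a). For $k\ge2$, move the start to the last slot of its cell. This subtracts a partial sum $\zeta$ of that cell from each of $x_1,\dots,x_k$. If $\lfloor\zeta\rfloor=z$, then by (14) the new path realizes a time shift of an event $A_{\mathbf t}$, with intervals of length $h+1$ and level $h+v(i_k-i_1)-z-1$. This event is independent of the starting cell. Now (15) follows from (8) and $\sum_ze^{z+1}\mathbb P(\max\zeta\ge z)\le C$, the maximum being over starting times in the cell.

For fixed $i_1$ and $i_k=i_1+r$ with $r\ge1$, the sum of $v^{k-1}e^{-vr}$ over all sets of intermediate relays is $v(1+v)^{r-1}e^{-vr}\le v$. Summing (15) over all relays and over the cells of $\mathcal S_{H_0}$ gives at most
$$CH_0^6\sqrt\beta\,\Gamma(1+nv)e^{-h}=\beta^{-\epsilon+o(1)},$$
which proves (13).

*Conclusion.* Take expectations in (12). The event in (13) contributes $o(1)$ to the first term, since $U\le H_0/2$ there and $e^{\lambda H_0}=\beta^{o(1)}$. The event $H^*>H_0$ also contributes $o(1)$, by the exponential tail of $H^*$. Thus $\mathbb E\sum_le^{\lambda U_l}\le CH_0^6e^{\lambda(vn+h)}$. By (11), $\theta\rho n\le vn+h+o(\log\beta)$, that is,
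$$\theta\rho\le\bigl[(1+\epsilon)\kappa+1/\Gamma+o(1)\bigr]\,he^{-\beta}.$$
Let $\epsilon\downarrow0$ and $\Gamma\to\infty$. ∎

Propositions 6 and 7 together give the main result.

**Theorem 8 (Backlog per Hop).** *Under the harvest model of Section II, for every $a_0\in(e_{\min},p)$,*
$$\rho(a,B)=(1+o(1))\,\frac{\kappa}{2\theta}\,e^{-\beta}\log\beta$$
*as $\beta=\theta(B-a)\to\infty$, uniformly over $a\in[a_0,p)$, with $\kappa$ given by (3).*

**Remark 9.** Let $e_{\max}\le\min\{\bar r,B\}$ and use the evenly spaced input $R_0(t)=\lfloor at+\omega\rfloor$, with $\omega$ uniform on $[0,1)$ and independent of the harvests. Averaging the equality in (6) over $\omega$ shows that the greedy policy keeps $\mathbb EW_N/\theta$ packets waiting on average. For one relay, optional stopping gives $ce^{-\beta}\le\mathbb EW_1\le e^{-\beta}$. Treating the relays as independent copies of the first one thus underestimates the backlog by a factor of order $\log\beta$. Moreover, the blocks in Proposition 6 have $o(e^\beta)$ relays. By superadditivity, $\mathbb EW_N\sim N\theta\rho$ already holds for all $N\ge e^\beta$.

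## V. Battery Sizing Near Capacity

Since Theorem 8 is uniform in $a$, we may let the slack $\xi=p-a$ vanish. Recall that then $\theta\sim2\xi/\sigma^2$.

**Corollary 10 (Mean Backlog Target).** *Fix $\delta>0$. As $\xi\to0$, the least $B$ with $\rho(a,B)\le\delta$ satisfies*
$$\theta B=\log\frac1{\theta\delta}+\log\log\log\frac1\theta+o(1).$$

*Proof.* Since $\kappa\to2$, Theorem 8 reads $\rho\sim\theta^{-1}e^{-\theta B}\log(\theta B)$. Taking $\theta B=\log\frac1{\theta\delta}+\log\log\log\frac1\theta+x+o(1)$ for fixed real $x$ gives $\rho\to\delta e^{-x}$. The claim follows from monotonicity in $B$. ∎

The stability notion of [1] asks for a hard bound on the queues. Under the present harvest model, shortages of every length occur, so a queue fed by independent exogenous traffic cannot obey such a bound. We therefore give relay 1 an unlimited stock of packets and bound the other queues. Let $B_Q$ be the least battery size such that, for every $N$, some policy almost surely keeps $q_i[t]\le Q$ for all $i\ge2$ and all $t$, and achieves $\liminf_tR_N(t)/t\ge a$.

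**Theorem 11 (Bounded Queues).** *Let $p<\bar r$ and fix an integer $Q\ge2\bar r$. As $\xi\to0$,*
$$\log\log\log\frac1\theta-o(1)\le\theta B_Q-\log\frac1{\theta Q}\le\log\log\frac1\theta+O(1).$$
*In particular, $B_Q\sim\frac{\sigma^2}{2\xi}\log\frac1\xi$. The upper bound is achieved by the local policy*
$$r_i[t]=\min\{\bar r,\ q_i[t],\ b_i[t],\ Q-q_{i+1}[t]\},$$
*with the last term omitted for $i=N$.*

*Proof.* Proposition 3(a), applied to relays $2,\dots,N$ with $N\to\infty$, gives $\rho(a,B_Q)\le Q$. The lower bound then follows from Corollary 10.

For the upper bound, constants may also depend on $\bar r$. Under the stated policy, for $t\ge1$,
$$R_i(t)=\min\Bigl\{R_i(t-1)+\bar r,\ R_{i-1}(t),\ R_{i+1}(t-2)+Q,\ \min_{0\le s<t}\Bigl[R_i(s)+a(t-s)-\frac{g_i(s,t)}\theta\Bigr]\Bigr\},$$
with $R_0=R_{N+1}=\infty$. Starting from $R_1(t)$, follow minimizing terms until the time is nonpositive. Suppose the first three kinds of term are used $n_1$, $n_2$ and $n_3$ times. Terms of the fourth kind give segments with disjoint time intervals, and
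$$\theta(at-R_1(t))\le\sum\text{gains}-\theta(\bar r-a)n_1-\theta(Q-2a)n_3.$$
Here $\bar r-a\ge c$ and $Q-2a\ge cQ$. Also $n_2\le n_3$, because the relay index starts at 1 and stays positive. The subtracted terms are thus at least $c\theta[(n_1+2n_3)+Q(n_2+n_3)]$, which pays for all time spent outside segments and for all changes of relay.

Describe the $j$-th segment by four integers: its span $d_j$, the integer part $y_j$ of its gain, and its offsets from the previous segment in relay index, $\Delta_j$, and in cells, $\gamma_j\ge0$. For $j=1$ the offsets are measured from relay 1 and time $t$. Since $\theta m\ge c$,
$$\theta(at-R_1(t))\le\sum_j\bigl(y_j+C-c\gamma_j-c\theta Q|\Delta_j|\bigr).$$

A description specifies, for each $j$, the event that a given relay has a segment of gain at least $y_j$ between two given cells. These events are certified by disjoint sets of harvests. The van den Berg–Kesten–Reimer inequality [13] states that, on a finite product space, such disjoint occurrence has probability at most the product of the individual probabilities.

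With $\lambda=1-1/\beta$, (7) gives
$$\sum_{d,y}e^{\lambda y}\,\mathbb P(Y_d\ge y)\le Ce^{-\lambda\beta}\sum_de^{-cd/\beta}\le C\beta e^{-\beta}.$$
The sums over $\gamma_j$ and $\Delta_j$ contribute at most $C$ and $C/(\theta Q)$. Summing over all descriptions, we obtain
$$\mathbb Ee^{\lambda\theta(at-R_1(t))}\le\sum_{k\ge0}\Bigl(\frac{C\beta e^{-\beta}}{\theta Q}\Bigr)^k.$$
Take the least $B$ with $\beta\ge\log\frac1{\theta Q}+\log\log\frac1\theta+C'$, for a large constant $C'$. The series is then at most 2, for all $N$ and $t$. By the Borel–Cantelli lemma, $R_1(t)\ge at-O(\log t)$ almost surely. Finally, the policy keeps $q_i\le Q$ for $i\ge2$, so $R_N\ge R_1-NQ$. ∎

**Remark 12.** For the SBP-EH policy of [1] with zero weights, the zero multipliers are optimal, so the battery condition given there does not involve $\xi$. By Corollary 10, any battery size that is independent of $\xi$ has $\rho\to\infty$ as $\xi\to0$. No change of policy can then keep the gap per hop bounded on long lines.

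## VI. Conclusions

For bounded i.i.d. harvests, we have found an asymptotically exact expression for the backlog per hop that finite batteries force on a long relay line. The lower bound holds for all policies and inputs of the given rate. Greedy forwarding meets it for inputs of finite mean burstiness when a slot's harvest can be spent within a slot. Interaction between outages multiplies the single-relay backlog by a factor of order $\log\beta$. Near capacity, fixed buffers on lines of every length call for batteries of size $(1+o(1))\frac{\sigma^2}{2\xi}\log\frac1\xi$, under the conditions of Theorem 11. We have not determined the optimal constant when $e_{\max}>\bar r$, nor the second-order term in Theorem 11.
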